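\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,bm,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bX}{\bm{X}}
\newcommand{\by}{\bm{y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Oracle Property of the Adaptive Fused Lasso for Vector Autoregressive Models on a Spatial Grid\par}
\vskip 6mm
Claude. Autonomous unpublished manuscript
\vskip 8mm
{\large\bf Abstract}
\end{center}
Time series recorded on a spatial grid can be described by a vector autoregression whose coefficients are constant over unknown subregions. Yan, Huang and Genton fitted such a model by the adaptive fused Lasso. They showed that the estimator recovers the subregions and has the normal limit that would apply if the subregions were known. We give a short, self-contained proof of their theorem. The value of the objective function at the estimator is compared with its values at two orthogonal projections. The first comparison shows that the estimator is exactly constant on each true subregion, and the second shows that it is close to the oracle least squares estimator. No epi-convergence, subgradient equation or preliminary rate of convergence is needed. The proof allows infinite adaptive weights and an estimated innovation covariance matrix.

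\medskip\noindent
{\bf Some key words:} Adaptive fused Lasso; Consistency in grouping; Exact penalty; Oracle property; Orthogonal projection; Spatiotemporal model.

\section{Introduction}

Gridded environmental data often come from a domain made up of a few subregions, each with its own temporal dynamics. A natural model for the vector $\bZ_t=(Z_t(\bs_1),\dots,Z_t(\bs_n))'$ of observations at $n$ sites is the vector autoregressive (VAR) model
\begin{equation}
\bZ_t=\mathbf{A}\bZ_{t-1}+\be_t,\quad t=2,\dots,T,
\label{eq:var}
\end{equation}
where $\be_t\sim\mathcal{N}_n(\bm{0},\bPsi)$ is independent of $\bZ_1,\dots,\bZ_{t-1}$ and $\bPsi$ is positive-definite. \citet{YHG20} let each site depend on a few neighbors and penalized the differences between the coefficients of adjacent sites. Their Theorem~1 is an oracle property: as $T\to\infty$, the correct pairs of coefficients are fused with probability tending to one, and the fused values are asymptotically normal with the oracle covariance matrix. The purpose of this paper is to prove that theorem more simply.

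The main idea is to project the estimator onto the subspace of correctly fused vectors, using the inner product defined by the design matrix. Suppose that this moves the estimator a distance $d$. By orthogonality, the loss rises by at most $d$ times the size of the noise, \emph{wherever the estimator happens to be}. The penalty falls by a much larger multiple of $d$. Hence $d=0$. On the subspace only a negligible part of the penalty remains, so the estimator is close to a least squares estimator whose limit is explicit.

In Section~\ref{sec:lit}, we describe the existing proofs and the ideas taken from them. In Section~\ref{sec:meth}, we recall the model and the estimator, and turn the preceding paragraph into a finite-sample bound. Section~\ref{sec:diss} discusses the scope of the result. The theorem is stated and deduced from the bound in the Appendix.

\section{Literature Review}\label{sec:lit}

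The usual route to an oracle property starts with the limiting distribution. \citet{Zou06} treated the adaptive Lasso by passing to a limiting objective function that takes the value $+\infty$, which requires the epi-convergence results of \citet{Geyer94} and \citet{KF00}. He then obtained selection consistency from the optimality conditions. \citet{BR09} and \citet{GT10} extended the conclusions to differences between factor levels, and \citet{Via13} to a general graph. \citet{Chi17} and \citet{YHG20} followed this route. On a graph, its second half is an argument by contradiction, in which the subgradient equations are summed over the vertices of a true cluster at which the estimate is smallest.

A second route compares the objective function at a candidate and at a modified vector with the correct structure. \citet{FL01} set the inactive coordinates to zero within a shrinking neighborhood of the true parameter. \citet{Ciu16} did the same for an adaptive fused penalty, after proving a rate of convergence. For clustered coefficients, \citet{Ke15} and, recently, \citet{Yos26} replaced the coefficients by their cluster averages within a neighborhood of the oracle estimator. These arguments are the closest to ours. They are local, so a further step is needed to place the estimator in the neighborhood.

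A third route solves the problem restricted to the true model and certifies the solution by constructing a dual vector; see \citet{Wai09} and \citet{Lee15}. In a related analysis of non-adaptive penalties, \citet{Hej24} decomposed the limiting subgradient condition with the population version of the projection used here.

The individual tools below are classical. Our first comparison is a form of the exact penalty principle \citep[Proposition~2.4.3]{Clarke83}: a large enough multiple of the distance to a set forces a minimizer into that set. The second is the ``basic inequality'' of Lasso theory \citep[Chapter~6]{BvdG11}. The truncation in the Appendix comes from proofs of the martingale central limit theorem \citep[Chapter~3]{HH80}. All three are derived where they are used.

Relative to these works, the contribution is to make the comparison of the second route in the inner product of the design, where it holds globally. This removes the localization step. It also leaves no role for the limiting optimization problem of the first route, or for the subgradients of the first and third.

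\section{Methodology}\label{sec:meth}

\subsection{The Spatial VAR(1) Model}

The model of \citet{YHG20} specifies $K$ distinct shifts $\mathbf{u}_1=\bm{0},\mathbf{u}_2,\dots,\mathbf{u}_K$. A site is called inner if all its shifts lie on the grid, and there are $n_I$ inner and $n_B=n-n_I$ boundary sites. The $i$th coordinate of $\mathbf{A}\bZ_{t-1}$ is $\sum_{k=1}^K\alpha_k(\bs_i)Z_{t-1}(\bs_i+\mathbf{u}_k)$ at an inner site and $\alpha_1(\bs_i)Z_{t-1}(\bs_i)$ at a boundary site. The $m=Kn_I+n_B$ coefficients form a vector $\ba$ with true value $\ba^0$. Thus \eqref{eq:var} is the regression
\[
\bZ_t=\bR_t\ba^0+\be_t,
\]
where the $n\times m$ matrix $\bR_t$ is defined by $\bR_t\ba=\mathbf{A}(\ba)\bZ_{t-1}$. Each entry of $\bR_t$ is zero or a coordinate of $\bZ_{t-1}$. The grid, $\ba^0$ and $\bPsi$ do not change with $T$.

\subsection{The Adaptive Fused Lasso Estimator}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Up to a constant, the negative log-likelihood given $\bZ_1$ is $\frac12\|\by-\bX\ba\|^2$, for any $\bX$ and $\by$ with
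\begin{equation}
\bX'\bX=\sum_{t=2}^T\bR_t'\bPsi^{-1}\bR_t,\qquad
\bX'\by=\sum_{t=2}^T\bR_t'\bPsi^{-1}\bZ_t.
\label{eq:xy}
\end{equation}
These are the quantities that \citet{YHG20} express with Kronecker products. In this section $\bX'\bX$ is assumed to be positive-definite. The choice of $\bX$ and $\by$ affects only the additive constant, so we take $\bX$ to be square and invertible.

Let $\cE$ be the set of edges on $\{1,\dots,m\}$ that join the indices of $\alpha_k(\bs)$ and $\alpha_k(\bs^*)$, for every $k$ and every pair of adjacent inner sites $\bs,\bs^*$. Given $\lambda>0$, a fixed $\gamma>0$ and a pilot estimator $\tilde\ba$, the adaptive fused Lasso estimator $\hat\ba$ minimizes
\begin{equation}
Q(\ba)=\frac12\|\by-\bX\ba\|^2+\lambda\sum_{(i,j)\in\cE}w_{i,j}|\alpha_i-\alpha_j|,
\qquad w_{i,j}=|\tilde\alpha_i-\tilde\alpha_j|^{-\gamma}.
\label{eq:Q}
\end{equation}
A fused Lasso pilot can have ties, so we allow $w_{i,j}=\infty$, with $\infty\cdot0=0$. The minimizer exists and is unique, because $Q$ is continuous, strictly convex and coercive on the subspace where it is finite.

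\subsection{Two Comparisons of the Objective Function}\label{sec:two}

Let $\cA=\{(i,j)\in\cE:\alpha_i^0=\alpha_j^0\}$. The true clusters are the connected components $\mathcal{V}_1,\dots,\mathcal{V}_{m_0}$ of the graph on $\{1,\dots,m\}$ with edge set $\cA$. We put $l_k=\min\mathcal{V}_k$ and write $\ba_\cA=(\alpha_{l_1},\dots,\alpha_{l_{m_0}})'$ for any $\ba$. Let $\bG$ be the $m\times m_0$ matrix whose columns are the indicators of the clusters. Its column space $\cS$ consists of the vectors that are constant on each cluster. In particular $\ba^0\in\cS$, and $\ba=\bG\ba_\cA$ for all $\ba\in\cS$.

Let $\bH$ be the orthogonal projection onto $\bX\cS$. The oracle least squares estimator is the vector $\bar\ba\in\cS$ with $\bX\bar\ba=\bH\by$. We measure the noise, the penalty within clusters and the penalty between clusters by
\[
\bxi=\by-\bX\ba^0,\qquad
a=\frac{\lambda}{\sqrt m\,\|\bX\|}\min_{(i,j)\in\cA}w_{i,j},\qquad
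b=2\lambda\|\bX^{-1}\|\sum_{(i,j)\in\cE\setminus\cA}w_{i,j},
\]
with $a=\infty$ if $\cA$ is empty. The following implication is deterministic:
\begin{equation}
\boxed{\ a>b+\|\bxi\|\quad\Longrightarrow\quad
\hat\ba\in\cS\ \text{ and }\ \|\bX(\hat\ba-\bar\ba)\|\le2b.\ }
\label{eq:key}
\end{equation}

\noindent\textbf{Derivation of \eqref{eq:key}}:
We split the penalty in \eqref{eq:Q} as $J_0+J_1$, where $J_0$ collects the edges in $\cA$ and $J_1$ the others. Then $J_0$ vanishes on $\cS$, $J_1$ is finite because $b<\infty$, and for all $\ba$ and $\bb$,
\begin{equation}
J_0(\ba)\ge a\|\bX\ba-\bH\bX\ba\|,\qquad
|J_1(\ba)-J_1(\bb)|\le b\|\bX(\ba-\bb)\|.
\label{eq:pen}
\end{equation}
The second bound is the triangle inequality. For the first, every vertex of $\mathcal{V}_k$ is joined to $l_k$ by a path in $\cA$, so
\[
\|\bX\ba-\bH\bX\ba\|\le\|\bX(\ba-\bG\ba_\cA)\|
\le\sqrt m\,\|\bX\|\sum_{(i,j)\in\cA}|\alpha_i-\alpha_j|.
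\]

First, we compare $\hat\ba$ with its own projection, the vector $\bb\in\cS$ with $\bX\bb=\bH\bX\hat\ba$. The vector $\bm{v}=\bX(\hat\ba-\bb)$ is orthogonal to $\bX(\ba^0-\bb)\in\bX\cS$, so $(\by-\bX\bb)'\bm{v}=\bxi'\bm{v}$. By \eqref{eq:pen},
\[
0\ge Q(\hat\ba)-Q(\bb)
=\tfrac12\|\bm{v}\|^2-\bxi'\bm{v}+J_0(\hat\ba)+J_1(\hat\ba)-J_1(\bb)
\ge(a-b-\|\bxi\|)\,\|\bm{v}\|.
\]
Hence $\bm{v}=\bm{0}$, that is, $\hat\ba\in\cS$.

Second, we compare $\hat\ba$ with $\bar\ba$. Both lie in $\cS$, so $\bm{h}=\bX(\hat\ba-\bar\ba)$ is orthogonal to $\by-\bX\bar\ba$, and
\[
0\ge Q(\hat\ba)-Q(\bar\ba)
=\tfrac12\|\bm{h}\|^2+J_1(\hat\ba)-J_1(\bar\ba)
\ge\tfrac12\|\bm{h}\|^2-b\|\bm{h}\|.
\]
Hence $\|\bm{h}\|\le2b$. \qed

\medskip
Under the assumptions of \citet{YHG20}, $a\to\infty$ and $b\to0$ in probability, while $\bxi=O_p(1)$. The Appendix verifies this and completes the proof of their result, stated there as Theorem~\ref{thm}.

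\subsection{Extensions}

The ratio $b/a$ does not involve $\lambda$, and it is $O_p(T^{-\gamma/2})$ by \eqref{eq:orders} in the Appendix. The condition $\lambda T^{(\gamma-1)/2}\to\infty$ is therefore enough to apply \eqref{eq:key}, which gives $\hat\ba-\bar\ba=O_p(\lambda/T)$. Consistency in grouping thus remains true when $\lambda/\sqrt T\to0$ is weakened to $\lambda/T\to0$. For the ordinary adaptive Lasso with $\gamma=1$, this wider range appears in \citet{AS18}.

Since \eqref{eq:key} holds sample by sample, $\lambda$ may also depend on the data, provided that its rate conditions hold in probability. Moreover, $\cE$ may be any fixed set of edges.

\section{Discussion}\label{sec:diss}

We derived the oracle property from two comparisons of the objective function. The step that saves the work is the identity $(\by-\bX\bb)'\bm{v}=\bxi'\bm{v}$. If $\bb$ were formed by averaging $\hat\ba$ over the clusters, the extra term $(\ba^0-\bb)'\bX'\bm{v}$ would appear, and bounding it would require a rate of convergence for $\hat\ba$.

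Like the original result, Theorem~\ref{thm} concerns a fixed grid and a fixed parameter, and it assumes a root-$T$ consistent pilot. It does not assert that a value of $\lambda$ chosen by an information criterion satisfies the rate conditions. For a given $\bPsi$, normality of the innovations is used only to obtain \eqref{eq:score} below, so the proof applies to any innovations for which that limit holds.

\appendix
\section{Appendix}

\noindent\textbf{A Limit for Conditionally Gaussian Sums}:

Let each $\bm{g}_t\in\mathbb{R}^n$ be a function of $\bZ_1,\dots,\bZ_{t-1}$, and let $c\ge0$ be a constant. Then
\begin{equation}
\frac1T\sum_{t=2}^T\bm{g}_t'\bPsi\bm{g}_t\xrightarrow{p}c
\quad\Longrightarrow\quad
\frac1{\sqrt T}\sum_{t=2}^T\bm{g}_t'\be_t\xrightarrow{d}\mathcal{N}(0,c).
\label{eq:clt}
\end{equation}
To see this, put $\sigma_t^2=\bm{g}_t'\bPsi\bm{g}_t/T$ and let $\delta_t$ be the indicator of $\{\sigma_2^2+\dots+\sigma_t^2\le c+1\}$. Set $M=T^{-1/2}\sum_t\delta_t\bm{g}_t'\be_t$ and $V=\sum_t\delta_t\sigma_t^2\le c+1$. With probability tending to one, $\delta_2=\dots=\delta_T=1$. Hence $V\xrightarrow{p}c$, and it suffices to find the limit of $M$. Given $\bZ_1,\dots,\bZ_{t-1}$, the $t$th term of $M$ is exactly $\mathcal{N}(0,\delta_t\sigma_t^2)$. Conditioning successively for $t=T,\dots,2$ gives $\mathbb{E}\exp(\mathrm{i}\theta M+\theta^2V/2)=1$ for every real $\theta$. By bounded convergence,
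\[
\big|e^{\theta^2c/2}\,\mathbb{E}e^{\mathrm{i}\theta M}-1\big|
\le\mathbb{E}\big|e^{\theta^2c/2}-e^{\theta^2V/2}\big|\to0,
\]
so the characteristic function of $M$ tends to $e^{-\theta^2c/2}$. \qed

\bigskip
\noindent\textbf{Asymptotic Properties}:

We keep the notation of Section~\ref{sec:two} and let $\hat\cA=\{(i,j)\in\cE:\hat\alpha_i=\hat\alpha_j\}$, the set denoted by $\cA_n$ in \citet{YHG20}. Both $\cA$ and $\hat\cA$ refer to the inner sites in all $K$ blocks of coefficients. We put $\bX_\cA=\bX\bG$. If $\bX'\bX/(T-1)$ has a positive-definite limit $\bC$, then $\bX_\cA'\bX_\cA/(T-1)$ has the positive-definite limit $\bC_\cA=\bG'\bC\bG$.

\begin{thm}[\citealp{YHG20}]\label{thm}
Let $\tilde\ba-\ba^0=O_p(T^{-1/2})$, and let $\bX'\bX/(T-1)$ converge in probability to a positive-definite matrix $\bC$. If $\lambda/\sqrt T\to0$ and $\lambda T^{(\gamma-1)/2}\to\infty$, then the minimizer $\hat\ba$ of \eqref{eq:Q} has the following properties as $T\to\infty$:
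\begin{enumerate}
\item Consistency in grouping: $\Pr(\hat\cA=\cA)\to1$.
\item Asymptotic normality: $\sqrt T(\hat\ba_\cA-\ba^0_\cA)\xrightarrow{d}\mathcal{N}_{m_0}(\bm{0},\bC_\cA^{-1})$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:xy}, $\bX'\bxi=\sum_t\bR_t'\bPsi^{-1}\be_t$. For $\bm{q}\in\mathbb{R}^m$, we apply \eqref{eq:clt} with $\bm{g}_t=\bPsi^{-1}\bR_t\bm{q}$ and $c=\bm{q}'\bC\bm{q}$. The Cram\'er--Wold device gives
\begin{equation}
\bX'\bxi/\sqrt T\xrightarrow{d}\mathcal{N}_m(\bm{0},\bC).
\label{eq:score}
\end{equation}

We may ignore the event that $\bX'\bX$ is singular, whose probability tends to zero. We have $\|\bX\|=O_p(T^{1/2})$ and $\|\bX^{-1}\|=O_p(T^{-1/2})$, and hence $\bxi=(\bX')^{-1}\bX'\bxi=O_p(1)$. The rate of the pilot gives $1/w_{i,j}=O_p(T^{-\gamma/2})$ on $\cA$ and $w_{i,j}=O_p(1)$ on $\cE\setminus\cA$. Therefore
\begin{equation}
\frac1a=O_p\Big(\frac{1}{\lambda T^{(\gamma-1)/2}}\Big)=o_p(1),\qquad
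b=O_p\Big(\frac{\lambda}{\sqrt T}\Big)=o_p(1).
\label{eq:orders}
\end{equation}
By \eqref{eq:key}, with probability tending to one, $\hat\ba\in\cS$ and $\|\hat\ba-\bar\ba\|\le2b\|\bX^{-1}\|=o_p(T^{-1/2})$. Since $\bar\ba_\cA$ is the least squares estimator in the regression $\by=\bX_\cA\ba^0_\cA+\bxi$, \eqref{eq:score} and Slutsky's theorem give
\[
\sqrt T(\hat\ba_\cA-\ba^0_\cA)
=\Big(\frac{\bX_\cA'\bX_\cA}{T}\Big)^{-1}\frac{\bG'\bX'\bxi}{\sqrt T}+o_p(1)
\xrightarrow{d}\mathcal{N}_{m_0}(\bm{0},\bC_\cA^{-1}).
\]

On the event $\hat\ba\in\cS$, we have $\cA\subseteq\hat\cA$ and $\hat\ba=\bG\hat\ba_\cA$. In particular $\hat\ba\xrightarrow{p}\ba^0$, so $\hat\alpha_i-\hat\alpha_j$ has a non-zero limit for each of the finitely many edges outside $\cA$. Hence $\Pr(\hat\cA=\cA)\to1$.
\end{proof}

\noindent\textbf{Estimated Innovation Covariance}:

Theorem~\ref{thm} remains true when $\bPsi$ in \eqref{eq:xy} is replaced by any consistent covariance estimator $\hat\bPsi$. The assumption on $\bX'\bX$ may be imposed either before or after this replacement.

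Let $\bm{e}_j$ be the $j$th coordinate vector of $\mathbb{R}^n$. The column of $\bR_t$ that belongs to $\alpha_1(\bs_j)$ is $Z_{t-1}(\bs_j)\bm{e}_j$. The corresponding diagonal entry of $\bX'\bX$ is thus $\sum_tZ_{t-1}(\bs_j)^2$ times the $j$th diagonal entry of $\bPsi^{-1}$ or $\hat\bPsi^{-1}$. In either case, $T^{-1}\sum_tZ_{t-1}(\bs_j)^2$ converges in probability to a constant. The Cauchy--Schwarz inequality and \eqref{eq:clt} with $\bm{g}_t=Z_{t-1}(\bs_j)\bm{e}_i$ give, respectively,
\begin{equation}
\sum_{t=2}^T\bZ_{t-1}\bZ_{t-1}'=O_p(T),\qquad
\sum_{t=2}^T\be_t\bZ_{t-1}'=O_p(\sqrt T).
\label{eq:sums}
\end{equation}
Now $\bX'\bX$ is a fixed bilinear function of $\bPsi^{-1}$ and the first sum, and $\bX'\bxi$ is a fixed bilinear function of $\bPsi^{-1}$ and the second. The replacement therefore changes $\bX'\bX/T$ and $\bX'\bxi/\sqrt T$ by $o_p(1)$. So both versions have the limit $\bC$ and satisfy \eqref{eq:score}, and the rest of the proof is unchanged. \qed

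\medskip
In particular, under the assumptions of Theorem~\ref{thm} one may use the residual covariance matrix $\hat\bPsi=(T-1)^{-1}\sum_t(\bZ_t-\bR_t\tilde\ba)(\bZ_t-\bR_t\tilde\ba)'$, as \citet{YHG20} do. By \eqref{eq:sums}, it differs by $o_p(1)$ from $(T-1)^{-1}\sum_t\be_t\be_t'$, which tends to $\bPsi$ by the law of large numbers.

\begin{thebibliography}{}

\bibitem[Amann and Schneider, 2018]{AS18}
Amann, N. and Schneider, U. (2018).
\newblock Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning.
\newblock arXiv:1810.02665.

\bibitem[Bondell and Reich, 2009]{BR09}
Bondell, H.~D. and Reich, B.~J. (2009).
\newblock Simultaneous factor selection and collapsing levels in ANOVA.
\newblock {\em Biometrics}, 65(1):169--177.

\bibitem[B{\"u}hlmann and van~de Geer, 2011]{BvdG11}
B{\"u}hlmann, P. and van~de Geer, S. (2011).
\newblock {\em Statistics for High-Dimensional Data}.
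\newblock Springer: Heidelberg.

\bibitem[Chiquet et~al., 2017]{Chi17}
Chiquet, J., Gutierrez, P., and Rigaill, G. (2017).
\newblock Fast tree inference with weighted fusion penalties.
\newblock {\em Journal of Computational and Graphical Statistics}, 26(1):205--216.

\bibitem[Ciuperca, 2016]{Ciu16}
Ciuperca, G. (2016).
\newblock Adaptive fused LASSO in grouped quantile regression.
\newblock arXiv:1607.05536.

\bibitem[Clarke, 1983]{Clarke83}
Clarke, F.~H. (1983).
\newblock {\em Optimization and Nonsmooth Analysis}.
\newblock Wiley: New York.

\bibitem[Fan and Li, 2001]{FL01}
Fan, J. and Li, R. (2001).
\newblock Variable selection via nonconcave penalized likelihood and its oracle properties.
\newblock {\em Journal of the American Statistical Association}, 96(456):1348--1360.

\bibitem[Gertheiss and Tutz, 2010]{GT10}
Gertheiss, J. and Tutz, G. (2010).
\newblock Sparse modeling of categorial explanatory variables.
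\newblock {\em The Annals of Applied Statistics}, 4(4):2150--2180.

\bibitem[Geyer, 1994]{Geyer94}
Geyer, C.~J. (1994).
\newblock On the asymptotics of constrained $M$-estimation.
\newblock {\em The Annals of Statistics}, 22(4):1993--2010.

\bibitem[Hall and Heyde, 1980]{HH80}
Hall, P. and Heyde, C.~C. (1980).
\newblock {\em Martingale Limit Theory and Its Application}.
\newblock Academic Press: New York.

\bibitem[Hejn{\'y} et~al., 2024]{Hej24}
Hejn{\'y}, I., Wallin, J., Bogdan, M., and Kos, M. (2024).
\newblock Unveiling low-dimensional patterns induced by convex non-differentiable regularizers.
\newblock arXiv:2405.07677.

\bibitem[Ke et~al., 2015]{Ke15}
Ke, Z.~T., Fan, J., and Wu, Y. (2015).
\newblock Homogeneity pursuit.
\newblock {\em Journal of the American Statistical Association}, 110(509):175--194.

\bibitem[Knight and Fu, 2000]{KF00}
Knight, K. and Fu, W. (2000).
\newblock Asymptotics for lasso-type estimators.
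\newblock {\em The Annals of Statistics}, 28(5):1356--1378.

\bibitem[Lee et~al., 2015]{Lee15}
Lee, J.~D., Sun, Y., and Taylor, J.~E. (2015).
\newblock On model selection consistency of regularized M-estimators.
\newblock {\em Electronic Journal of Statistics}, 9(1):608--642.

\bibitem[Viallon et~al., 2013]{Via13}
Viallon, V., Lambert-Lacroix, S., H{\"o}fling, H., and Picard, F. (2013).
\newblock Adaptive generalized fused-Lasso: Asymptotic properties and applications.
\newblock {\em HAL preprint}, hal-00813281.

\bibitem[Wainwright, 2009]{Wai09}
Wainwright, M.~J. (2009).
\newblock Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\newblock {\em IEEE Transactions on Information Theory}, 55(5):2183--2202.

\bibitem[Yan et~al., 2020]{YHG20}
Yan, Y., Huang, H.-C., and Genton, M.~G. (2020).
\newblock Vector autoregressive models with spatially structured coefficients for time series on a spatial grid.
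\newblock arXiv:2001.02250.

\bibitem[Yoshida et~al., 2026]{Yos26}
Yoshida, T., Momoki, K., and Kawano, S. (2026).
\newblock Structural grouping of extreme value models via graph fused lasso.
\newblock arXiv:2602.15291.

\bibitem[Zou, 2006]{Zou06}
Zou, H. (2006).
\newblock The adaptive lasso and its oracle properties.
\newblock {\em Journal of the American Statistical Association}, 101(476):1418--1429.

\end{thebibliography}
\end{document}
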